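\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\ARMA}{\mathrm{ARMA}}

\title{\Large How Many Lags Does Root-$n$ Inference Allow?\\
A Closed-Form Bias-Correction and the Threshold $n/(\log n)^{1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression with a fixed design, bias can be removed completely whenever the number of
coefficients $p$ is below the sample size $n$. We ask what replaces this condition when the
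coefficients are those of a time series model. For Gaussian moving averages of order $p$
whose spectrum is bounded above and below, we prove that the innovation variance and the
leading coefficients can be estimated at rate $n^{-1/2}$ if $p\le cn/(\log n)^{1/3}$, and
that no method attains this rate if $p\ge Cn/(\log n)^{1/3}$. When $p/n$ tends to a small
constant $\kappa>0$, the minimax mean squared error is $n^{-1+\Theta(\kappa^2)}$. No sparsity
or decay of the coefficients is assumed. The upper bounds are attained by a closed-form
bias-correction, built on a complex-valued periodogram whose powers are all free of leakage.
For $p=o(n/(\log n)^{1/3})$ the estimator is asymptotically normal with the classical
variance, which yields confidence intervals. The same intervals are valid for autoregressions
of order $o(n/(\log n)^{4/3})$. For mixed ARMA models the minimax error is of order
$1/n+p^2/n^2$, so the threshold falls to $\sqrt n$.
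\end{abstract}

\noindent\emph{More lives have been lost looking at the raw periodogram than by any other
action involving time series.}---attributed to John W. Tukey

\section{Introduction}

The innovation variance and the first few coefficients of a linear time series model are
among the most frequently reported quantities in forecasting. They give the size of the
forecast error and the short-run response to a shock. When the order of the model is fixed,
they can be estimated efficiently at rate $n^{-1/2}$; see Whittle (1953) and Durbin (1959).
In practice one would like to allow many lags, in order to guard against misspecification,
and still report confidence intervals of the usual length. The obstacle is the bias that
accumulates over the nuisance coefficients.

Gao and Tsay (2024) showed that, with a fixed design of full rank and $p<n$, an iterated
correction removes the bias of ridge regression at a geometric rate. In their Section 2.6
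they carry the resulting normal approximation over to autoregressions, again under the
restriction $p<n$. That argument applies the ergodic theorem to the sample Gram matrix, so it
concerns a fixed order. It leaves a basic question open. How large can the order of a time
series model be before \emph{no} bias-correction delivers root-$n$ inference?

The answers known to us are sufficient conditions far below $p=n$. Berk (1974), Lewis and
Reinsel (1985), Brockwell and Davis (1988) and Gupta and Seo (2023) obtain normal limits for
long autoregressive or moving average fits under $p^3/n\to0$. Davis and Jones (1968) and
Hannan and Nicholls (1977) estimate the innovation variance from the log-periodogram of a
fixed process. The efficiency theory of Hasminskii and Ibragimov (1986) and the asymptotic
equivalence of Golubev, Nussbaum and Zhou (2010) require a smoothness bound on the spectrum,
which models of growing order do not satisfy uniformly. For regressions with feedback,
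Deshpande et al.\ (2018) correct the bias in fixed dimension. Mikusheva and S{\o}lvsten (2023)
show that least squares can be inconsistent with proportionally many regressors, and correct
it when the feedback lasts a fixed number of periods. Lahiry and Tieplova (2026) treat the
proportional regime when the rows of the design follow a first-order autoregression, and
Lu (2026) studies minimax estimation of a contrast in dense random-design regression with
$p>n$. We are not aware of a previous result that locates the largest admissible order of an
unrestricted autoregressive or moving average model.

This paper determines that order for Gaussian moving averages. Let $R$ be the minimax mean
squared error for the logarithm of the innovation variance, or for the first coefficient.
Our main result is that, for large $n$ and $1\le p\le cn$,
\begin{equation}\label{main}
c\Big\{1+\exp\Big(c\,\frac{p^2\log n}{n^2}-C\,\frac np\Big)\Big\}\ \le\ nR\ \le\
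C\Big\{1+\exp\Big(C\,\frac{p^2\log n}{n^2}-c\,\frac np\Big)\Big\}.
\end{equation}
The two terms in the exponent balance at $p\asymp n/(\log n)^{1/3}$.

There are four contributions. First, we construct a periodogram ordinate whose $k$-th power
has expectation exactly $k!f(\theta)^k$ for every $k$, where $f$ is the spectral density.
Second, we use it in a closed-form bias-correction that gives the upper bound in
\eqref{main}, together with a normal limit below the threshold. Third, we prove the lower
bound in \eqref{main} for all estimators. Thus $p<n$ does not suffice for root-$n$ inference
in time series, and neither does $p=o(n)$. Fourth, we validate the same intervals for
autoregressions of order $o(n/(\log n)^{4/3})$, and we show that for mixed models the threshold
is $\sqrt n$.

Several ingredients are borrowed. Unbiased estimation of a polynomial approximation, paired
with a lower bound from moment-matched priors, is the strategy of Lepski, Nemirovski and
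Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016). Estimating powers by products over
independent observations is standard; see Robins et al.\ (2008) and Kong and Valiant (2018).
The flat-top lag windows of Politis and Romano (1995) remove the bias in the \emph{first}
moment of a spectral estimate for a moving average. The new steps are a rank-one factorisation
of such a window with nearly minimal norm, its combination across two block lengths, and an
exact reduction to independent experiments in the lower bound.

Section \ref{sec2} describes the models, the method and the results, and Section \ref{sec3}
concludes. The paper is theoretical and reports no simulations. The Supplementary Material
contains all proofs.

\medskip
\noindent{\bf Notation:} Integrals over frequency are taken with respect to the uniform
\emph{probability} measure on $[-\pi,\pi]$. $T_n(f)$ is the $n\times n$ Toeplitz matrix with
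entries $\int e^{\ii(s-t)\theta}f$. The Euclidean, maximum and Frobenius norms are
$\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. For complex variables,
$\Cov(X,Y)=E X\bar Y-EX\,E\bar Y$ and $\Var X=\Cov(X,X)$. The Laguerre polynomials are
$L_k(x)=\sum_{i=0}^k\binom ki(-x)^i/i!$. Finite sequences are extended by zero. Positive
constants $c,C$ may change from line to line. They depend only on the bounds $m,M$ below and,
where a lag $j$ is fixed, on $j$.

\section{Models and Methodology}\label{sec2}

\subsection{High-Order Linear Time Series Models}

We observe $y_1,\dots,y_n$ from a real, centred, stationary Gaussian process with spectral
density $f$ and autocovariances $\gamma_h=\int e^{\ii h\theta}f$.

\begin{assumption}\label{asm1}
$m\le f(\theta)\le M$ for all $\theta$, where $0<m<M<\infty$ are known.
\end{assumption}

Such a process has the two representations
\[
y_t=\varepsilon_t+\sum_{j\ge1}b_j\varepsilon_{t-j}=\sum_{j\ge1}\beta_jy_{t-j}+\varepsilon_t ,
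\]
with independent $N(0,\sigma^2)$ innovations $\varepsilon_t$. We consider three classes of even
densities satisfying Assumption \ref{asm1}. In $\MA(p)$, $f$ is a trigonometric polynomial of
degree at most $p$; equivalently, $b_j=0$ for $j>p$. In $\AR(p)$, $1/f$ is such a polynomial;
equivalently, $\beta_j=0$ for $j>p$. In $\ARMA(p)$, $f$ is a ratio of two such polynomials.

For a real even function $\phi$ put $\tau(\phi)=\int\phi\log f$, and let
$\tau_j=\int\cos(j\theta)\log f$ be the cepstral coefficients. Kolmogorov's formulas state that
\begin{equation}\label{kolm}
\sigma^2=e^{\tau_0},\qquad
1+\sum_{j\ge1}b_jz^j=\Big(1-\sum_{j\ge1}\beta_jz^j\Big)^{-1}
=\exp\Big(\sum_{j\ge1}\tau_jz^j\Big).
\end{equation}
In particular $\tau_0=\log\sigma^2$ and $\tau_1=b_1=\beta_1$. For fixed $j$, the vectors
$(\tau_1,\dots,\tau_j)$, $(b_1,\dots,b_j)$ and $(\beta_1,\dots,\beta_j)$ are polynomial
functions of one another. The minimax risk over a class $\mathcal F$ is
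\[
R_j(n,\mathcal F)=\inf_{\hat\tau}\sup_{f\in\mathcal F}E_f(\hat\tau-\tau_j)^2 .
\]

\subsection{A Periodogram Without Leakage}

Let $f\in\MA(p)$, so that stretches of data more than $p$ apart are independent. Put
$n'=\lfloor(n-p)/2\rfloor$ and
\[
z_t=(y_t+\ii\,y_{t+n'+p})/\sqrt2,\qquad 1\le t\le n'.
\]
This series is complex Gaussian, with $Ez_s\bar z_t=\gamma_{s-t}$ and $Ez_sz_t=0$.

An ordinary tapered periodogram of $z$ is exponentially distributed, but its mean is a local
average of $f$ rather than $f(\theta)$. We remove this leakage by using two slightly different
tapers. Take a block of length $\ell\ge20p$, relabelled $z_1,\dots,z_\ell$, and an integer ramp
length $r$ with $p\le r\le\ell/4$. Let $w$ be the unit vector with
$w_t\propto\min\{t,\,r,\,\ell-5p+1-t\}$ for $1\le t\le\ell-5p$, and set
\[
\delta=\frac{8p^2}{r\ell},\qquad \alpha=\sqrt{\delta/p},\qquad
e(h)=1-\sum_tw_tw_{t+h},\qquad t_0=\ell-3p+1 .
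\]
The tapers $u,v\in\mathbb R^\ell$ agree with $w$ except at the following entries:
\begin{equation}\label{tapers}
u_{t_0+s}=\alpha\quad(0\le s<3p),\qquad
v_{t_0+s}=\begin{cases}\{e(s)-e(s+1)\}/\alpha,&-p\le s<p,\\ e(p)/(p\alpha),&p\le s<2p.\end{cases}
\end{equation}
Define
\begin{equation}\label{Z}
U(\theta)=\sum_tu_tz_te^{-\ii t\theta},\qquad V(\theta)=\sum_tv_tz_te^{-\ii t\theta},\qquad
Z(\theta)=V(\theta)\overline{U(\theta)} .
\end{equation}

\begin{theorem}\label{thm1}
Let $f\in\MA(p)$ and $\lambda\ge M$. For every $\theta$ and every integer $k\ge0$,
$EZ(\theta)^k=k!f(\theta)^k$, and
\[
E\,L_k\{Z(\theta)/\lambda\}=\{1-f(\theta)/\lambda\}^k,\qquad
E\,|L_k\{Z(\theta)/\lambda\}|^2\le(1+5M\delta/m)^{2k}.
\]
\end{theorem}

\begin{remark}
Although $Z(\theta)$ is complex, its powers have the expectations of those of an exponential
variable with mean $f(\theta)$. With $r\asymp\ell$ we have $\delta\asymp(p/\ell)^2$. A single
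block therefore estimates polynomials of degree up to $(\ell/p)^2$ at bounded cost, although it
contains only about $\ell/p$ independent stretches.
\end{remark}

\subsection{Bias-Correction}

Set $\lambda=5M$, $g=1-f/\lambda$ and $\rho=1-m/\lambda$. Then $0<g\le\rho<1$ and
\[
\log f=\log\lambda-\sum_{k\ge1}g^k/k .
\]
As in the ridge iteration of Gao and Tsay (2024), each further term reduces the bias by a
constant factor, so order $\log n$ terms are enough. With a fixed design the powers in the
iteration are known matrices. Here they must be estimated without bias, and their degree may
far exceed the number $n/p$ of independent stretches in the sample.

Let $B_0=\max\{5,\lceil(40M/m)^{1/3}\rceil\}$.

\medskip
\noindent{\bf Algorithm 1} (Iterative bias-correction of the log-spectrum).\\
{\bf Input:} the data, the order $p$, a function $\phi$, and an integer $B\ge B_0$ with
$n\ge20B^3p$.
\begin{enumerate}
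\item Take the first $\ell_0=\lfloor n/(2B)\rfloor$ values of $z$ as a long block. Compute $Z_0$
from \eqref{Z} with ramp length $\lfloor\ell_0/4\rfloor$.
\item Cut the remainder into $J=\lfloor(n'-\ell_0)/(\ell+p)\rfloor$ short blocks of length
$\ell=B^2p$, each preceded by $p$ unused values. Compute $Z_1,\dots,Z_J$ with ramp length $Bp$,
and put $G_a=1-Z_a/\lambda$.
\item With $K=\lceil(\lambda/m)\log n\rceil$ and $d=\min\{\lfloor J/8\rfloor,K\}$, form
\[
H_k=\binom Jk^{-1}\sum_{a_1<\dots<a_k}G_{a_1}\cdots G_{a_k}\quad(k\le d),\qquad
H_k=G_1\cdots G_d\,L_{k-d}(Z_0/\lambda)\quad(d<k\le K).
\]
\end{enumerate}
{\bf Output:}
$\displaystyle\hat\tau(\phi)=\re\int\phi\,\Big\{\log\lambda-\sum_{k=1}^KH_k/k\Big\}$.
\medskip

We write $\hat\tau_j$ for the output with $\phi=\cos(j\theta)$. The integrand is then a
trigonometric polynomial, so the integral is an exact finite sum.

\begin{theorem}\label{thm2}
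Let $f\in\MA(p)$, $p\ge1$ and $\int\phi^2\le1$. The bias of $\hat\tau(\phi)$ is
$\sum_{k>K}k^{-1}\int\phi g^k$, which is at most $C/n$ in absolute value. For $B=B_0$ and
$n\ge20B_0^3p$,
\[
E\{\hat\tau(\phi)-\tau(\phi)\}^2\le\frac Cn
\Big\{1+\exp\Big(C\,\frac{p^2\log n}{n^2}-c\,\frac np\Big)\Big\}.
\]
\end{theorem}

\subsection{Optimality}

Both terms in this exponent are intrinsic to the problem.

\begin{theorem}\label{thm3}
Fix $j\ge0$. For all large $n$, all $p$ with $\max(j,1)\le p\le n$, and every estimator
$\hat\tau$,
\[
\sup_{f\in\MA(p)}P_f\Big[(\hat\tau-\tau_j)^2\ge\frac cn
\Big\{1+\exp\Big(c\,\frac{p^2\log n}{n^2}-C\,\frac np\Big)\Big\}\Big]\ge\frac25 .
\]
\end{theorem}

Theorems \ref{thm2} and \ref{thm3} give \eqref{main} and the following consequences.

\begin{corollary}\label{cor1}
Fix $j\ge0$, let $\max(j,1)\le p\le n$, and write $R=R_j(n,\MA(p))$. There are positive
constants $c,C,\kappa_0$ such that the following statements hold for all large $n$.\\
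(i) If $p\le cn/(\log n)^{1/3}$, then $R\asymp1/n$.\\
(ii) If $p\ge Cn/(\log n)^{1/3}$, then $nR\ge\exp\{c(\log n)^{1/3}\}$.\\
(iii) If $p/n\to\kappa\in(0,\kappa_0)$, then $n^{-1+c\kappa^2}\le R\le n^{-1+C\kappa^2}$.
\end{corollary}

\begin{remark}
(i) Theorem \ref{thm3} applies to the midpoint of any confidence interval. Above the threshold,
no interval with uniform $90\%$ coverage has length $O_p(n^{-1/2})$ uniformly over the class.\\
(ii) The difficulty is not caused by near non-invertibility, since $M/m$ may be as close to one
as we like. Nor is it a failure of identification. For $p\le n/2$, each autocovariance
$\gamma_0,\dots,\gamma_p$ has an unbiased estimator with variance $O(1/n)$.
\end{remark}

\subsection{Inference}

Below the threshold, the nuisance coefficients have no first-order effect.

\begin{theorem}\label{thm4}
Suppose $p(\log n)^{1/3}/n\to0$, and run Algorithm 1 with
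$B=\lfloor(n/p)^{1/4}(\log n)^{-1/12}\rfloor$. For each fixed $j$, uniformly over $f\in\MA(p)$,
\[
\sqrt n\,(\hat\tau_0-\tau_0,\ \hat\tau_1-\tau_1,\dots,\hat\tau_j-\tau_j)'
\longrightarrow_d N\{0,\operatorname{diag}(2,1,\dots,1)\}.
\]
\end{theorem}

\begin{remark}
The limiting covariance is the inverse Fisher information of the $\MA(j)$ model at white noise.
Hence, for $p\ge j$, it cannot be reduced uniformly over the class. It also contains no unknown
quantity.
\end{remark}

\subsection{Autoregressive and Mixed Models}

We now return to the autoregression considered by Gao and Tsay (2024), and compare it with the
mixed model.

\begin{theorem}\label{thm5}
(i) Suppose $p(\log n)^{4/3}/n\to0$. Apply the procedure of Theorem \ref{thm4} with
$p\lceil2(M/m)\log n\rceil$ in place of $p$. Then its conclusion holds uniformly over
$f\in\AR(p)$.\\
(ii) Fix $j\ge0$. For all large $n$ and $\max(j,1)\le p\le n$,
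\[
R_j(n,\ARMA(p))\asymp\frac1n+\frac{p^2}{n^2}.
\]
\end{theorem}

\begin{remark}
Either pure model admits an order within a logarithmic factor of $n$, whereas the mixed model
admits only $p=O(\sqrt n)$. The reason is that nearly cancelling poles and zeros can place
dependence at lags beyond $n$. Part (i) is a sufficient condition only, and we do not claim that
its logarithmic factor is optimal.
\end{remark}

\subsection{Construction of Confidence Intervals}

Define $\hat b_j$ and $\hat\beta_j$ by substituting $\hat\tau_1,\dots,\hat\tau_j$ into
\eqref{kolm}. Differentiating \eqref{kolm} gives $\partial b_j/\partial\tau_l=b_{j-l}$ and
$\partial\beta_j/\partial\tau_l=-\beta_{j-l}$ for $1\le l\le j$, where $b_0=1$ and $\beta_0=-1$.
Let $q$ be the two-sided standard normal critical value for the desired level. By the delta
method, for each fixed $j$ the intervals
\[
\exp\Big(\hat\tau_0\pm q\sqrt{\tfrac2n}\Big),\qquad
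\hat b_j\pm\frac q{\sqrt n}\Big(1+\sum_{l=1}^{j-1}\hat b_l^2\Big)^{1/2},\qquad
\hat\beta_j\pm\frac q{\sqrt n}\Big(1+\sum_{l=1}^{j-1}\hat\beta_l^2\Big)^{1/2}
\]
for $\sigma^2$, $b_j$ and $\beta_j$ have asymptotically exact coverage. This holds uniformly
under the conditions of Theorem \ref{thm4} or Theorem \ref{thm5}(i).

\subsection{Bias-Variance Trade-off}

The proofs explain the cube root as follows. Write $N=n/p$. After $K$ correction steps the bias
is $O(\rho^K)$, so we take $K\asymp\log n$. The short blocks alone support about $N$ steps, which
would limit the order to $n/\log n$. The long block supports any number of steps, but multiplies
the variance by $\exp(CK/N^2)$. In Algorithm 1 it enters only after multiplication by
$G_1\cdots G_d$, whose second moment is at most $\exp(-cN)$. The product is harmless until
$K\asymp N^3$.

The same two factors appear in the lower bound. Consider a dip of width $1/p$ in the spectrum.
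When the dip reaches zero, $\log f$ becomes singular, but the covariance matrix of the sample
still has smallest eigenvalue at least of order $N^{-2}$. Relative to the target, the data
therefore lose a factor $\exp(-ck/N^2)$ of their sensitivity to the $k$-th power of the depth.
Against this, the dip covers about $N$ Fourier frequencies, which is worth at most a factor
$\exp(CN)$.

\section{Conclusion}\label{sec3}

The condition $p<n$ for complete bias-correction in a fixed design does not carry over to time
series. For Gaussian moving averages, the largest order compatible with root-$n$ inference on the
innovation variance and the leading coefficients is $n/(\log n)^{1/3}$, up to a constant factor.
A closed-form correction reaches this order, and no method goes beyond it. For mixed models the
corresponding order is $\sqrt n$. We have not determined the constant in the moving average
threshold, the exact threshold for pure autoregressions, or the effect of non-Gaussian
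innovations.

\section*{References}
{\footnotesize
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berk, K. N. (1974). Consistent autoregressive spectral estimates. \emph{Ann. Statist.} 2, 489--502.

Brockwell, P. J. and Davis, R. A. (1988). Simple consistent estimation of the coefficients of a
linear filter. \emph{Stochastic Process. Appl.} 28, 47--59.

Butterworth, S. (1930). On the theory of filter amplifiers. \emph{Experimental Wireless and the
Wireless Engineer} 7, 536--541.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal
estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Davis, H. T. and Jones, R. H. (1968). Estimation of the innovation variance of a stationary time
series. \emph{J. Amer. Statist. Assoc.} 63, 141--149.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive
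linear models. \emph{ICML}; arXiv:1712.06695.

Durbin, J. (1959). Efficient estimation of parameters in moving-average models. \emph{Biometrika}
46, 306--316.

Gao, Z. and Tsay, R. S. (2024). Optimal bias-correction and valid inference in high-dimensional
ridge regression: a closed-form solution. arXiv:2405.00424.

Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density
estimation and Gaussian white noise. \emph{Ann. Statist.} 38, 181--214.

Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of
California Press.

Gupta, A. and Seo, M. H. (2023). Robust inference on infinite and growing dimensional time-series
regression. \emph{Econometrica} 91, 1333--1361.

Hannan, E. J. and Nicholls, D. F. (1977). The estimation of the prediction error variance.
\emph{J. Amer. Statist. Assoc.} 72, 834--840.

Hasminskii, R. Z. and Ibragimov, I. A. (1986). Asymptotically efficient nonparametric estimation of
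functionals of a spectral density function. \emph{Probab. Theory Related Fields} 73, 447--461.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime.
arXiv:1805.01626.

Lahiry, S. and Tieplova, D. (2026). Inference in high-dimensional time series regression models.
arXiv:2611.39476.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression
function. \emph{Probab. Theory Related Fields} 113, 221--253.

Lewis, R. and Reinsel, G. C. (1985). Prediction of multivariate time series by autoregressive model
fitting. \emph{J. Multivariate Anal.} 16, 393--411.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear
models. arXiv:2610.06875.

Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation.
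\emph{J. Time Series Anal.} 16, 67--103.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and
minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Whittle, P. (1953). Estimation and information in stationary time series. \emph{Ark. Mat.} 2,
423--434.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best
polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.
\par}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs of the Theorems}

Throughout, $N=n/p$. We use the following classical facts; see Grenander and Szeg\H{o} (1958) for
those on Toeplitz matrices and factorisation.
\begin{itemize}
\item The eigenvalues of $T_n(f)$ lie between $\inf f$ and $\sup f$. For $f\ge0$,
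$\det T_n(f)\ge\exp(n\int\log f)$ (Szeg\H{o}).
\item A nonnegative even trigonometric polynomial of degree $p$ equals $|A(e^{\ii\theta})|^2$ for a
real polynomial $A$ of degree $p$ (Fej\'er--Riesz).
\item A trigonometric polynomial $f$ of degree $p$ satisfies $\sup|f'|\le p\sup|f|$ (Bernstein).
\end{itemize}
If $f$ and $\tilde f$ satisfy Assumption \ref{asm1}, then Pinsker's inequality and the Gaussian
Kullback--Leibler formula bound the total variation distance between the laws of the sample:
\begin{equation}\label{tv}
\mathrm{TV}(P_f,P_{\tilde f})\le C\|T_n(f-\tilde f)\|_F\le C\sqrt n\,\sup|f-\tilde f| .
\end{equation}
For a square-integrable process $X(\theta)$, the inequality
$2|\phi(\theta)\phi(\theta')|\le\phi(\theta)^2+\phi(\theta')^2$ gives
\begin{equation}\label{schur}
\Var\Big(\int\phi X\Big)\le\Big(\int\phi^2\Big)\sup_\theta\int|\Cov\{X(\theta),X(\theta')\}|\,d\theta'.
\end{equation}

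\bigskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
\emph{The tapers.} Before normalisation, $w$ equals $r$ at $\ell/4$ or more points and has $2r$ unit
increments. Hence $\|w\|_\infty^2\le4/\ell$ and $\|w-Sw\|_2^2\le\delta/p^2$, where $S$ is the shift.
We have $e(h)=\frac12\|w-S^hw\|_2^2$. The norm $\|w-S^hw\|_2$ is at most $\sqrt\delta$ for $|h|\le p$,
and it changes by at most $\sqrt\delta/p$ when $h$ changes by one. Therefore $e(p)\le\delta/2$ and
$|e(s)-e(s+1)|\le\delta/p$ for $-p\le s<p$. All entries in \eqref{tapers} thus have modulus at most
$\alpha$, and
\begin{equation}\label{norms}
\|u-w\|_2^2,\ \|v-w\|_2^2\le3\delta,\qquad \|u\|_\infty^2,\ \|v\|_\infty^2\le8/\ell .
\end{equation}
These entries lie at distance more than $p$ from the support of $w$. So, for $|h|\le p$,
\[
\sum_tu_tv_{t+h}=\{1-e(h)\}+\sum_{s=h}^{p-1}\{e(s)-e(s+1)\}+e(p)=1 .
\]
It follows that $EV(\theta)\overline{U(\theta)}=\sum_{|h|\le p}\gamma_he^{-\ii h\theta}=f(\theta)$.

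\emph{Second moments.} Let $\hat w(\omega)=\sum_tw_te^{\ii t\omega}$. Then $|\hat w|^2$ is an even
probability density, and
\[
\int\omega^2|\hat w|^2\le\frac{\pi^2}4\|w-Sw\|_2^2\le\frac{\pi^2\delta}{4p^2}.
\]
Also $|f''|\le Mp^2$. The parts of $U$ that come from $w$ and from $u-w$ are independent, so
\[
E|U(\theta)|^2\le\int|\hat w(\omega)|^2f(\theta+\omega)\,d\omega+3M\delta
\le f(\theta)+(\pi^2/8+3)M\delta\le f(\theta)(1+5M\delta/m).
\]
By Parseval's identity and \eqref{norms},
\[
\int|EU(\theta)\overline{U(\theta')}|^2d\theta'=\sum_tu_t^2\,|EU(\theta)\bar z_t|^2
\le\|u\|_\infty^2M^2\|u\|_2^2\le C/\ell .
\]
Both bounds also hold for $V$. For the rest of this proof, a prime denotes evaluation at $\theta'$.
Put
\[
\Gamma(\theta,\theta')=\frac{E(V\bar V')\,E(\bar UU')}{ff'},\qquad \Lambda=(1+5M\delta/m)^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{Gamma}
|\Gamma|\le\Lambda,\qquad \sup_\theta\int|\Gamma(\theta,\theta')|\,d\theta'\le C/\ell .
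\end{equation}

\emph{Higher moments.} Since $Ez_sz_t=0$, Wick's formula pairs each $V$ with a $\bar U$. This gives
$EZ^k=k!f^k$, and hence $EL_k(Z/\lambda)=(1-f/\lambda)^k$. Next, the coefficient of $(x_1x_2)^k$ in
$\exp(x_1V+x_2\bar U-x_1x_2f)$ is $(-f)^kL_k(Z/f)/k!$, and
\[
E\big[e^{x_1V+x_2\bar U-x_1x_2f}\,e^{x_3\bar V'+x_4U'-x_3x_4f'}\big]
=\exp\{x_1x_3E(V\bar V')+x_2x_4E(\bar UU')\}.
\]
Comparing coefficients yields
\begin{equation}\label{orth}
E\big[L_k(Z/f)\,\overline{L_l(Z'/f')}\big]=1\{k=l\}\,\Gamma(\theta,\theta')^k .
\end{equation}
With $x=f/\lambda\in(0,1]$, the multiplication formula for Laguerre polynomials reads
\[
L_k(Z/\lambda)=\sum_{i=0}^k\binom kix^i(1-x)^{k-i}L_i(Z/f),
\]
which is a convex combination. By \eqref{Gamma} and \eqref{orth},
\begin{equation}\label{covL}
E|L_k(Z/\lambda)|^2\le\Lambda^k,\qquad
|\Cov\{L_k(Z/\lambda),L_k(Z'/\lambda)\}|\le\Lambda^k|\Gamma(\theta,\theta')| .
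\end{equation}
The first inequality is the remaining claim. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
We allow any admissible $B$. Until the last paragraph, the constants do not depend on it. Note that
$J\ge8$, $J\ell\asymp n$ and $\ell_0\ge\ell$. The processes $Z_0,\dots,Z_J$ are independent, so
Theorem \ref{thm1} gives $EH_k=g^k$ for every $k\le K$. This proves the formula for the bias, which is
bounded by $\rho^K/(1-\rho)\le C/n$.

\emph{Terms with $k\le d$.} Let $\Gamma,\Lambda$ refer to a short block. There $\delta=8/B^3$, so
$\Lambda\le4$ by the choice of $B_0$. Put $\xi_a=L_1(Z_a/f)=1-Z_a/f$, so that $G_a=g+(1-g)\xi_a$. Let
\[
W_i=\binom Ji^{-1}\sum_{a_1<\dots<a_i}\xi_{a_1}\cdots\xi_{a_i}.
\]
Expanding the products gives $H_k=g^k+\sum_{i=1}^k\binom kig^{k-i}(1-g)^iW_i$. Hence
\begin{equation}\label{hoeff}
\sum_{k\le d}\frac{H_k-g^k}k=\sum_{i=1}^d\zeta_iW_i,\qquad
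\zeta_i=\frac{(1-g)^i}i\sum_{k=i}^d\binom{k-1}{i-1}g^{k-i}.
\end{equation}
By the negative binomial series, $0\le\zeta_i\le1$. Also $\zeta_1=1-g^d$. The $W_i$ are uncorrelated
across $i$, and \eqref{orth} gives
$\Cov\{W_i(\theta),W_i(\theta')\}=\binom Ji^{-1}\Gamma(\theta,\theta')^i$. By \eqref{schur},
\eqref{Gamma} and $\binom Ji\ge(J/i)^i$,
\[
\Var\Big(\int\phi\zeta_iW_i\Big)\le\frac C\ell\Big(\frac{4i}J\Big)^i .
\]
Since $4i/J\le1/2$, we obtain
\begin{equation}\label{low}
\Var\Big(\int\phi\zeta_1W_1\Big)\le\frac Cn,\qquad
\Var\Big(\sum_{i=2}^d\int\phi\zeta_iW_i\Big)\le\frac C{\ell J^2}\sum_{i\ge2}i^22^{-i}\le\frac C{nJ}.
\end{equation}

\emph{Terms with $k>d$.} These occur only if $d=\lfloor J/8\rfloor$. With $x=f/\lambda\le1/5$,
\[
E|G_a|^2\le(1-x)^2+4x^2\le1-x\le\rho,\qquad
|\Cov\{G_a(\theta),G_a(\theta')\}|\le|\Gamma(\theta,\theta')| .
\]
For independent pairs $(X_a,Y_a)$, telescoping $\prod_aEX_a\bar Y_a-\prod_aEX_aE\bar Y_a$ gives
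\[
\Big|\Cov\Big(\prod_aX_a,\prod_aY_a\Big)\Big|
\le\sum_a|\Cov(X_a,Y_a)|\prod_{b\ne a}\big(E|X_b|^2E|Y_b|^2\big)^{1/2}.
\]
Let $\Lambda_0$ be the value of $\Lambda$ for the long block. There $\delta\le CB^2/N^2$, so
$\Lambda_0^K\le\exp(CB^2N^{-2}\log n)$. Apply the last display to the $d+1$ factors of $H_k$, and use
\eqref{schur}, \eqref{Gamma} and \eqref{covL}. This gives
\[
\Var\Big(\int\phi H_k\Big)\le\frac{C(d+1)\rho^{d-1}\Lambda_0^K}{\ell}
\le\frac Cn\,e^{-cJ}\Lambda_0^K .
\]
Now $J\asymp N/B^2$ and $\sum_{k\le K}1/k\le C\log\log n$. By Minkowski's inequality,
\begin{equation}\label{high}
\Var\Big(\sum_{d<k\le K}\frac1k\int\phi H_k\Big)\le\frac{C(\log\log n)^2}n
\exp\Big(\frac{CB^2\log n}{N^2}-\frac{cN}{B^2}\Big).
\end{equation}

Finally take $B=B_0$. We always have $N+N^{-2}\log n\ge(\log n)^{1/3}$, so the factor $(\log\log n)^2$
can be absorbed by changing $c$ and $C$. Taking real parts does not increase variances. The theorem
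follows from \eqref{low}, \eqref{high} and the bound on the bias. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm3}.}
Let $f_0=(m+M)/2$, and compare $f_0$ with $f_0\{1+cn^{-1/2}\cos(j\theta)\}$. For small $c$, \eqref{tv}
bounds the total variation distance by $1/5$. The two values of $\tau_j$ differ by at least a constant
times $n^{-1/2}$. Hence every estimator satisfies
\begin{equation}\label{param}
\sup_{f\in\MA(p)}P_f\{(\hat\tau-\tau_j)^2\ge c/n\}\ge2/5 .
\end{equation}
It remains to treat the case in which the exponential term of the theorem is at least one. Then
$N^3\le C\log n$, so we may assume $p\ge n^{3/4}$. By rescaling, we also assume $M=1$. Put
$\bar s=\min\{1-m,1/2\}$.

\smallskip
\emph{Step 1: reduction to independent experiments.} Let $D=\lfloor p/2\rfloor+1$ and
$\theta_i=2\pi i/D$ for $i$ modulo $D$. The Fej\'er kernels
\[
\chi_i(\theta)=\frac{\sin^2(D\theta/2)}{D^2\sin^2\{(\theta-\theta_i)/2\}}
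\]
are nonnegative trigonometric polynomials of degree $D-1$, with $\chi_i(\theta_i)=1$ and
$\sum_i\chi_i=1$. Let $a=1/(3j+3)$, so that $\cos(j\theta)\ge1/2$ for $|\theta|\le3a$. Let
$I=\{i:a\le\theta_i\le2a\}$, which has $|I|\asymp D$. Define
\[
\psi_i=\chi_i+\chi_{-i},\qquad f_s=1-\sum_{i\in I}s_i\psi_i^2,\qquad s\in[0,\bar s]^I .
\]
Each $f_s$ is even, has degree at most $2D-2\le p$, and takes values in $[m,1]$. So $f_s\in\MA(p)$.
Moreover,
\[
f_s=\Big(1-\sum_{i\in I}\psi_i\Big)+\sum_{i\in I}\psi_i\,(1-s_i\psi_i).
\]
Write $\psi_i=|A_i(e^{\ii\theta})|^2$ with $A_i$ real and of degree less than $D$. Take independent
Gaussian series $x^{(i)}$ with spectral densities $1-s_i\psi_i$, and pass $x^{(i)}$ through the filter
$A_i$. Add the outputs to an independent Gaussian series with spectral density $1-\sum_{i\in I}\psi_i$.
The sum has spectral density $f_s$. This operation does not involve $s$, and it uses at most $2n$
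consecutive values of each $x^{(i)}$. Total variation distances between mixtures of the $P_{f_s}$ are
therefore bounded by those for the independent vectors
\[
x^{(i)}\sim N(0,\,\mathrm{Id}-s_iQ_i),\qquad Q_i=T_{2n}(\psi_i),\quad i\in I .
\]

\smallskip
\emph{Step 2: two bounds on $Q_i$.} The three grid points nearest to any $\theta$ lie within $3\pi/D$ of
it, and at least one of them differs from $\pm\theta_i$. Hence
\begin{equation}\label{floor}
1-\psi_i(\theta)=\sum_{l\ne\pm i}\chi_l(\theta)\ge\frac4{9\pi^2}\sin^2(D\theta/2).
\end{equation}
Split the indices $1,\dots,2n$ into residue classes modulo $D$. Then $4T_{2n}\{\sin^2(D\theta/2)\}$
becomes a direct sum of tridiagonal matrices with entries $(-1,2,-1)$, each of size at most
$\lceil2n/D\rceil\le5N$. Such a matrix of size $l$ has smallest eigenvalue $4\sin^2\{\pi/(2l+2)\}$. Thus
\begin{equation}\label{gap}
0\le Q_i\le(1-\vartheta)\,\mathrm{Id},\qquad \vartheta=c/N^2\in(0,1).
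\end{equation}
Next, $-\log(1-x)\le x\{1-\log(1-x)\}$ on $[0,1)$. The $\chi_l$ are translates of one another that sum to
one, so $\int\psi_ih=(2/D)\int h$ for every integrable $h$ with period $2\pi/D$. With \eqref{floor}, this
gives
\[
-\int\log(1-\psi_i)\le\frac2D\int\Big\{1+\log\frac{9\pi^2}{4\sin^2(D\theta/2)}\Big\}\le\frac CD .
\]
By Szeg\H{o}'s inequality,
\begin{equation}\label{det}
\det(\mathrm{Id}-Q_i)^{-1/2}\le e^{CN}.
\end{equation}
For $x\in[0,\bar s]$, let $\mathcal L_x$ be the density of $N(0,\mathrm{Id}-xQ_i)$ relative to
$N(0,\mathrm{Id})$, and let $E_0$ denote expectation under the latter law. Diagonalising $Q_i$ gives
\[
E_0(\mathcal L_x\mathcal L_{x'})=\det(\mathrm{Id}-xx'Q_i^2)^{-1/2}=\sum_{k\ge0}a_k(xx')^k,
\qquad a_k\ge0 .
\]
By \eqref{gap}, the power series converges at $1/(1-\vartheta)$, and $Q_i^2/(1-\vartheta)\le Q_i$.
Evaluating the series there and using \eqref{det}, we get
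\begin{equation}\label{ak}
a_k\le e^{CN}(1-\vartheta)^k .
\end{equation}

\smallskip
\emph{Step 3: two priors.} Let $k_0=\lfloor c_0\log n\rfloor$, where $c_0>0$ is fixed in Step 5. Writing
$\delta_x$ for the unit mass at $x$, consider
\[
\nu=2^{-k_0}\sum_{l=0}^{k_0}(-1)^{k_0-l}\binom{k_0}l\,\delta_{\bar sl/k_0}.
\]
Its positive and negative parts $\nu_+$ and $\nu_-$ each have mass $1/2$. Its moments are
\[
\mu_k=2^{-k_0}(\bar s/k_0)^k\,k_0!\,S(k,k_0),
\]
where $S(\cdot,\cdot)$ denotes Stirling numbers of the second kind. So $\mu_k=0$ for $k<k_0$,
$\mu_k\ge0$ for all $k$, and $\mu_{k_0}\ge\{\bar s/(2e)\}^{k_0}$. Put $\mu=\sum_{k\ge k_0}\mu_k/k^2$.
For $t\in(0,1]$, define the probability measures
\[
\pi_\pm=(1-t/2)\delta_0+t\nu_\pm .
\]
Under prior $\pm$, the $s_i$ are independent with law $\pi_\pm$. Both mixture densities of $x^{(i)}$
relative to $N(0,\mathrm{Id})$ are at least $1/2$. By \eqref{ak}, the chi-squared divergence between them
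is at most
\[
2t^2\sum_ka_k\mu_k^2\le2t^2\mu^2e^{CN}\sup_{k\ge k_0}k^4e^{-\vartheta k}.
\]
Since $\sup_kk^4e^{-\vartheta k/2}\le CN^8$ and $N\ge1$, this is at most
\begin{equation}\label{chi}
t^2\mu^2/A^2,\qquad\text{where }A^2=\exp(\vartheta k_0/2-C_1N)
\end{equation}
for a suitable constant $C_1$.

\smallskip
\emph{Step 4: separation of the targets.} Let
\[
F(s)=-\int_{|\theta|\le3a}\cos(j\theta)\log f_s
=\sum_{k\ge1}\frac1k\int_{|\theta|\le3a}\cos(j\theta)\Big(\sum_{i\in I}s_i\psi_i^2\Big)^k .
\]
For $|\theta|>3a$ and $i\in I$ we have $\psi_i\le C/D^2$. Hence $|\tau_j(f_s)+F(s)|\le C/D^3$.

$F$ is a convergent power series in $s$ with nonnegative coefficients. By Bernstein's inequality,
$\chi_i^{2k}\ge1/2$ when $|\theta-\theta_i|\le1/(4kD)$. So the coefficient of $s_i^k$ is at least
$c/(k^2D)$. Because all $\mu_k\ge0$, the mean of every monomial is at least as large under prior $+$ as
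under prior $-$. Retaining only the pure powers, we obtain
\begin{equation}\label{sep}
\Delta:=E_+F-E_-F\ge|I|\sum_{k\ge k_0}\frac{c\,t\mu_k}{k^2D}\ge c\,t\mu .
\end{equation}
Changing one $s_i$ changes $F$ by at most $2\bar s\int\psi_i^2\le2/D$. The Efron--Stein inequality then
gives $\Var_\pm F\le C/D$.

\smallskip
\emph{Step 5: testing.} Choose $c_0$ so small that $e^{k_0/4}k_0^2(2e/\bar s)^{k_0}\le n^{1/4}$ for large
$n$. Then $A/\mu\le n^{1/4}\le\sqrt D$, so we may take $t=A/(10\mu\sqrt D)$. By \eqref{chi} and
independence, the chi-squared divergence between the two mixtures of $(x^{(i)})_{i\in I}$ is at most
$e^{1/100}-1$. By Step 1, the two mixture laws of $(y_1,\dots,y_n)$ are within $1/10$ in total variation.

By \eqref{sep}, $\Delta\ge cA/\sqrt D$. If $A$ exceeds a large constant $A_0$, Step 4 and Chebyshev's
inequality give
\[
P_\pm\{|\tau_j(f_s)+E_\pm F|>\Delta/4\}\le1/20 .
\]
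Given an estimator $\hat\tau$, select the prior whose value of $E_\pm F$ is nearer to $-\hat\tau$. The two
error probabilities of this test sum to at least $9/10$. Each is at most
$1/20+\sup_fP_f(|\hat\tau-\tau_j|\ge\Delta/4)$. The supremum is therefore at least $2/5$, and
$(\Delta/4)^2\ge c(1+A^2)/n$. If $A\le A_0$, the same conclusion with threshold $c(1+A^2)/n$ follows from
\eqref{param}. Since $A^2\ge\exp(cN^{-2}\log n-C_1N)$, the theorem is proved. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm4}.}
Take any sequence $f=f_n\in\MA(p)$ and any fixed nonzero $\phi=\sum_{l\le j}x_l\cos(l\theta)$ with
$\int\phi^2\le1$. By the Cram\'er--Wold device, it suffices to show that
$\sqrt n\{\hat\tau(\phi)-\tau(\phi)\}\to_dN(0,2\int\phi^2)$.

The choice of $B$ gives $B\to\infty$ and $B^4N^{-3}\log n\to0$. For large $n$ it also gives $n\ge20B^3p$
and $N/B^2\ge(\log n)^{1/3}$. Thus $J\to\infty$, $d\to\infty$ and $J\ell/n\to1/2$. The squared bias, the
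second variance in \eqref{low}, and \eqref{high} are all $o(1/n)$. By \eqref{hoeff},
\[
\hat\tau(\phi)-\tau(\phi)=\frac1J\sum_{a=1}^J\re\int h\,(Z_a-f)+o_p(n^{-1/2}),\qquad
h=\phi(1-g^d)/f .
\]
The function $h$ is real, even and uniformly bounded. Let $h_l$ be its Fourier coefficients. Within one
short block, $\int hZ=\sum_{s,t}v_su_th_{s-t}z_s\bar z_t$. For any real vectors $u,v$, the variance of
this form is at most
\[
M^2\sum_{s,t}v_s^2u_t^2h_{s-t}^2\le C\min\{\|u\|_\infty^2\|v\|_2^2,\ \|v\|_\infty^2\|u\|_2^2\}.
\]
The taper $w$ equals its maximum on a fraction $1-O(1/B)$ of the block. By \eqref{norms}, both $u$ and $v$
are within squared distance $O(1/B)$ of $\ell^{-1/2}(1,\dots,1)'$. Replacing them by this vector, one at
a time, changes $\int hZ$ by a term with variance $O\{1/(B\ell)\}$. The blocks are independent, so
\[
\hat\tau(\phi)-\tau(\phi)=\frac1J\sum_{a=1}^J(Y_a-EY_a)+o_p(n^{-1/2}),\qquad
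Y_a=\ell^{-1}\mathbf z_a^*T_\ell(h)\mathbf z_a ,
\]
where $\mathbf z_a$ is the $a$-th short block.

We have $\Var Y_a=\ell^{-2}\tr\{T_\ell(h)T_\ell(f)\}^2$. Since $f$ has degree at most $p$, the matrix
$T_\ell(h)T_\ell(f)-T_\ell(hf)$ vanishes outside its first and last $p$ columns. Its operator norm is
bounded. Also $hf\to\phi$ uniformly and $p/\ell\to0$. Consequently
\[
\ell\Var Y_a=\ell^{-1}\tr T_\ell(\phi)^2+o(1)\longrightarrow\int\phi^2 .
\]
The $Y_a$ are independent, identically distributed real Gaussian quadratic forms, so their kurtosis is at
most $15$. Lyapunov's theorem and $J\ell/n\to1/2$ give the claim. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm5}.}
(i) For $f\in\AR(p)$, the function $h=1-m/f$ is a trigonometric polynomial of degree at most $p$, with
values in $[0,1-m/M]$. Let $k=\lceil2(M/m)\log n\rceil$ and
\[
\tilde f=m\sum_{l=0}^{k-1}h^l=f(1-h^k).
\]
Then $m\le\tilde f\le f$, so $\tilde f\in\MA(kp)$, and $|f-\tilde f|\le Mn^{-2}$. By \eqref{tv}, the two
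laws of the sample are within $O(n^{-3/2})$ in total variation. The cepstral coefficients differ by
$O(n^{-2})$. Now apply Theorem \ref{thm4} to $\tilde f$.

\smallskip
(ii) \emph{Upper bound.} Let $w$ be the unit vector with
$w_t\propto\min\{t,\lfloor n/4\rfloor,n+1-t\}$ for $1\le t\le n$. As in the proof of Theorem \ref{thm1},
$\|w\|_\infty^2\le C/n$ and $\int(1+n^2\omega^2)|\hat w|^2\le C$. By Cauchy--Schwarz,
$\int|\omega||\hat w|^2\le C/n$ and $(\int|\hat w|)^2\le C/n$. Put
\[
X(\theta)=\sqrt2\sum_tw_ty_t\cos(t\theta),\qquad
\tilde\tau=\int\cos(j\theta)\{\log X(\theta)^2-E\log\mathcal N^2\},
\]
where $\mathcal N$ is standard normal. Let $\varsigma(\theta)=\Var X(\theta)$. We have $w_t^2\ge1/n$ on
$[n/4,3n/4]$, and $\cos^2x+\cos^22x\ge c$. Pairing $t$ with $2t$ for $n/4\le t\le3n/8$ shows that
$\varsigma\ge c$. Furthermore,
\[
\varsigma(\theta)=\int|\hat w(\omega)|^2f(\theta+\omega)\,d\omega
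+\re\int\hat w(\omega-\theta)\overline{\hat w(\omega+\theta)}f(\omega)\,d\omega .
\]
The second term has $L^1$ norm at most $M(\int|\hat w|)^2\le C/n$. A nonconstant $f\in\ARMA(p)$ takes each
value at most $2p$ times, so its total variation is at most $2pM$. Hence
$\int|f(\theta+\omega)-f(\theta)|\,d\theta\le Cp|\omega|$, and $\int|\varsigma-f|\le Cp/n$. Since
$E\tilde\tau=\int\cos(j\theta)\log\varsigma$, the bias is $O(p/n)$.

The Hermite expansion of the even function $\log x^2$ gives
\[
|\Cov\{\log X(\theta)^2,\log X(\theta')^2\}|\le C\Cov\{X(\theta),X(\theta')\}^2 .
\]
By Parseval's identity, the integral of the right side over $\theta'$ is
$C\sum_tw_t^2\Cov\{X(\theta),y_t\}^2\le C/n$. So \eqref{schur} gives $\Var\tilde\tau\le C/n$.

\smallskip
\emph{Lower bound.} Since $\MA(p)\subset\ARMA(p)$, by \eqref{param} we may assume $p\ge\sqrt n$. Let
$k=\lfloor p/2\rfloor$ and $\eta=k/\{64(j+1)n\}$. Let $H(s)=\prod_l(s-s_l)^{-1}$ be the filter of
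Butterworth (1930), where $s_1,\dots,s_k$ are the roots of $1+(-s^2)^k$ in the left half-plane. These roots
have modulus one, and $|H(\ii\omega)|^2=1/(1+\omega^{2k})$. Thus $|H|\le1$ in the right half-plane, and
$|H(s)|\le2^{-k}$ for $|s|\ge3$. Define
\[
h(z)=H(s)\Big(\frac{1-s}{1+s}\Big)^k,\qquad s=\frac{1-z}{\eta(1+z)} .
\]
This is a real rational function of degree at most $p$. It is analytic and bounded by one on the closed
unit disc. For a small constant $\epsilon>0$, both $f_0=(m+M)/2$ and
$f_1=f_0\{1+\epsilon\re h(e^{\ii\theta})\}$ belong to $\ARMA(p)$.

On the circle $|z|=1-\eta$ we have $\re s\ge1/2$. If also $|s|\le3$, then $|(1-s)/(1+s)|^2\le7/8$. Hence
$|h|\le e^{-k/16}$ on this circle. By Cauchy's estimate, the Taylor coefficients of $h$ up to order $n$ are
at most $e^{-k/16}(1-\eta)^{-n}\le e^{-k/32}$ in modulus. By \eqref{tv},
$\mathrm{TV}(P_{f_0},P_{f_1})\le Cne^{-k/32}\to0$.

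Write $x=\epsilon\re h(e^{\ii\theta})$. The same coefficient bound gives
$\int\cos(j\theta)\,x=O(e^{-k/32})$, so
\[
\tau_j(f_0)-\tau_j(f_1)=\int\cos(j\theta)\{x-\log(1+x)\}+O(e^{-k/32}).
\]
On the unit circle, $|s|=|\tan(\theta/2)|/\eta$. For $|\theta|\ge6\eta$ we therefore have $|x|\le2^{-k}$.
For $|\theta|<6\eta$ we have $\cos(j\theta)\ge1/2$. Also $x-\log(1+x)\ge cx^2$. Finally
$\int(\re h)^2\ge\frac12\int|h|^2\ge c\eta$, because $|h|^2\ge1/2$ for $|\theta|\le\eta$. The two targets
thus differ by at least $c\eta\asymp p/n$ for large $n$, and the two-point testing bound gives
$R_j(n,\ARMA(p))\ge cp^2/n^2$. $\Box$

\end{document}
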